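# Adversarial Procurement with Nearly Equal Costs: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahrani, Neuder, and Weinberg study a protocol that buys a proof from $n$ provers, some of them Byzantine, and suffers a penalty $C$ if no proof arrives. They achieve a loss of $O(\log C)$ when every prover's cost is exactly $1$. We determine how far this guarantee extends when the protocol knows only that each cost lies within $\delta\le 1/4$ of $1$. As in their model, payments depend only on who delivers, provers play a Nash equilibrium, and the adversary knows that equilibrium.

Suppose the honest fraction is bounded away from $0$ and $1$, at least two provers are corrupt, and the aggregate stake $B$ satisfies $C\ge 2(1+B)$. We prove that the optimal loss is
$$\Theta\left(\min\left\{C,\ n,\ \ln\frac{C}{1+B}+\frac{\delta^2 n}{B+\delta\sqrt n}\right\}\right).$$
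Without stake, the new term is $\delta\sqrt n$. The lower bound holds even for uniformly random costs and the protocol's favorite individually rational equilibrium. The upper bound holds for every cost vector in the range and every equilibrium. Unstaked rules with a single symmetric committee, including the leader-and-backups rule recommended in that work, lose $\Omega(\min\{C,\delta n\})$ in the worst case.

## 1 Introduction

A blockchain that outsources its validity proofs needs one proof per block. It cannot rely on one supplier, who might go silent, and it does not want to pay every supplier for the same proof. Bahrani, Neuder, and Weinberg [5] formalize this problem and show that randomization solves it. If each of $n$ provers delivers with probability of order $(\log C)/n$, the protocol buys only $O(\log C)$ proofs. An adversary who silences a constant fraction of the provers is still unlikely to catch everyone who delivers.

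**Randomization requires indifference.** The protocol does not see the provers' coins. A prover will therefore randomize only if its expected reward for delivering equals its cost exactly. Because the adversary can silence a constant fraction of the market, this equality must hold for $\Omega(n)$ provers at once. In [5] all costs equal $1$, and the payments are calibrated to that number.

**Costs are only approximately equal.** Provers running the same software still pay different prices for power and hardware. This does not immediately rule out mixing, since the delivery probabilities can shift until everyone is indifferent again. But the probabilities are tiny and the payments are limited, so they can absorb only so much variation in cost.

**Our Work.** We determine how much they can absorb. We keep the design space and loss function of [5] and let the costs range over $[1-\delta,1+\delta]$. For a fixed honest fraction, we find the optimal loss up to a constant factor, jointly in $n$, $\delta$, $C$, and $B$.

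### 1.1 Summary of results

Our main result is the formula in the abstract (Theorem 3.2). The statements below are under its assumptions.

**A lower bound for all payment rules.** Without stake, every rule loses $\Omega(\min\{C,\delta\sqrt n\})$ in every equilibrium, for all but an exponentially small fraction of the cost vectors (Section 3.1). The proof bounds the volume of the set of cost vectors that admit a low-loss equilibrium.

**A larger lower bound for the known rules.** The unstaked designated, symmetric, and lottery rules of [5] each use a single symmetric committee. Every such rule loses $\Omega(\min\{C,\delta n\})$ when the costs are evenly spaced (Section 3.2).

**A matching construction.** We arrange the provers in a chain of blocks and reward pairs of deliveries that are close in the chain (Section 3.3). The guarantee holds in every equilibrium. In particular, at $\delta=0$ logarithmic loss needs no assumption about which equilibrium is played.

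**A second use for stake.** In [5], stake insures the protocol against a fault. It can also finance transfers among the provers that keep them mixing. A deposit of $\delta^2$ per prover restores the equal-cost loss up to a constant factor (Section 3.4).

For example, take $C=n$ and no stake. The optimal loss is $\Theta(\log n)$ with equal costs. For any fixed $\delta>0$ it is $\Theta(\sqrt n)$, and single-committee rules lose $\Omega(n)$.

### 1.2 Related work

The model, the logarithmic bound, and the device of slashing everyone when a leader is silent all come from [5]. Our Lemma 3.3 is a version of their lower bound. They suggest eliciting unequal costs through bids as future work. We instead ask what their own class of mechanisms, which takes no bids, can achieve.

Arnosti and Weinberg [3] show that small cost differences concentrate Bitcoin mining, and Example 3.1 is a similar effect. Garimidi, Neuder, and Roughgarden [7] design procurement auctions that spread work among suppliers with unequal costs. Their mechanisms use bids and do not face a Byzantine adversary. Winter [14] shows that treating identical agents differently can help when a contract must work in every equilibrium.

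Sampling arguments produce approximate equilibria with small support or in pure strategies [1, 4], and Arieli and Babichenko [2] study approximate equilibria on coarse grids. Such results concern the existence of some simple approximate equilibrium. Our lower bound must exclude every good equilibrium of a typical perturbed game.

Several of our tools are borrowed. Integrating a Jacobian to study the equilibria of a random game is in the spirit of McLennan [13]. The feedback loop in our chain is modeled on Jordan's cyclic matching pennies [10]. Our matrix lemma is a Kashin-type estimate [11], proved with a standard net argument and Ball's cube-slicing theorem [6, 12].

## 2 Model

**Setup.** There are $n$ provers. Of these, $h\ge1$ are honest and $a=n-h\ge2$ may be corrupted. Write $\tau=h/n$ and $\alpha=a/n$. Prover $i$ chooses $d_i\in\{0,1\}$, where $d_i=1$ means delivering a proof at cost $c_i$. The protocol knows only that $\mathbf c\in[1-\delta,1+\delta]^n$. The model of [5] is the case $\delta=0$.

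**Design space.** A payment rule $p$ pays prover $i$ an amount $p_i(\mathbf d)\ge -B/n$, where $B\ge0$ is the aggregate stake. The rule may depend on $n,h,C,B,\delta$, but not on $\mathbf c$.

**Payoffs.** Prover $i$ earns $p_i(\mathbf d)-c_id_i$. The protocol's cost is $\sum_i p_i(\mathbf d)+C\cdot\mathbf 1\{\mathbf d=\mathbf 0\}$.

**Prover incentives and protocol evaluation.** Under a profile $\mathbf s\in[0,1]^n$, prover $i$ delivers independently with probability $s_i$. Its reward for delivering is
$$\Delta_i(\mathbf s)=\mathbb E\big[p_i(1,\mathbf d_{-i})-p_i(0,\mathbf d_{-i})\big],$$
a multilinear function of $\mathbf s_{-i}$. The profile is an *equilibrium* for $\mathbf c$ if $s_i>0$ implies $\Delta_i\ge c_i$ and $s_i<1$ implies $\Delta_i\le c_i$. An equilibrium always exists by Nash's theorem. Prover $i$ *mixes* if $0<s_i<1$.

An equilibrium is *individually rational* (IR) if $\mathbb E[p_i(\mathbf d)]\ge c_is_i$ for all $i$. This is automatic when $B=0$. When $B>0$, it prevents the protocol from simply keeping the deposits.

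**Definition 2.1 (Loss [5]).** The loss of $p$ at $\mathbf s$ is
$$\ell(p,\mathbf s)=\max_{|A|=a,\ \mathbf d_A}\ \mathbb E\Big[\sum_i p_i(\mathbf d)+C\cdot\mathbf 1\{\mathbf d=\mathbf 0\}\Big],$$
where the provers outside $A$ follow $\mathbf s$.

Allowing $|A|\le a$ gives the same value, because corrupted provers can imitate honest ones.

*Remark 1 (Persistent costs).* We follow the steady-state reading of [5]. Costs are fixed, play has settled into an equilibrium, and the adversary knows the delivery frequencies. Costs that are redrawn privately in each round are a different setting, since they supply randomness of their own [9].

*Remark 2 (Approximate equilibria).* A profile is an equilibrium for some $\mathbf c\in[1-\delta,1+\delta]^n$ exactly when it is a $\delta$-well-supported equilibrium of the unit-cost game. (Take $c_i$ to be the point of the interval closest to $\Delta_i$.) So for $B=0$, our results also describe the original model with provers who ignore gains of at most $\delta$.

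## 3 Results

We begin with the effect of a one percent cost spread on the designated rule.

**Example 3.1 (The designated rule with unequal costs).** Let $n=1000$, $a=333$, $C=10^4$, and $B=0$. In the designated rule of [5], prover 1 is the leader. If it delivers, a prize $P$ is split evenly among the backups who deliver. Tuned for unit costs with 999 backups, the rule has $P<11$ and loss below $12$.

Now let the costs be evenly spaced in $[0.99,1.01]$, and fix any equilibrium. With products taken over the backups, put
$$G(y)=\prod_j(1-s_jy),\qquad \Delta_0=s_1P\int_0^1G(y)\,dy.$$
Backup $i$ has $\Delta_i=s_1P\int_0^1\prod_{j\ne i}(1-s_jy)\,dy\ge\Delta_0$. Summing over the backups and integrating by parts gives
$$\sum_i(\Delta_i-\Delta_0)=-s_1P\int_0^1yG'(y)\,dy\le\Delta_0 .$$
Suppose $k\ge1$ backups mix. Each has $c_i=\Delta_i$, so $\binom k2\cdot\frac{0.02}{999}\le\Delta_0\le1.01$, and hence $k\le318$. The prize supports at most $11$ backups who deliver surely. Counting the leader, at most $330$ provers ever deliver, and the adversary can silence all of them. Every equilibrium therefore has loss at least $10^4$.

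A better rule avoids much of this damage, but no rule avoids all of it. Define
$$D=\frac{\delta^2n}{B+\delta\sqrt n},\qquad F=\min\Big\{C,\ n,\ \ln\frac C{1+B}+D\Big\},$$
with $D=0$ when $\delta=0$.

**Theorem 3.2 (Optimal loss).** For every $\gamma\in(0,1/2]$ there are constants $\kappa_1,\kappa_2>0$ with the following property. Let $\gamma\le\tau\le1-\gamma$, $a\ge2$, $0\le\delta\le1/4$, and $C\ge2(1+B)$.

1. Fix any payment rule and draw $\mathbf c$ uniformly from $[1-\delta,1+\delta]^n$. With probability at least $1-2^{-a}$, every IR equilibrium has loss at least $\kappa_1F$.
2. There is a payment rule such that, for every $\mathbf c\in[1-\delta,1+\delta]^n$, every equilibrium is IR and has loss at most $\kappa_2F$.

Proofs in Appendices A.4 and A.10. The rest of this section develops the ingredients.

### 3.1 A lower bound for every payment rule

In the next two lemmas, $\mathbf s$ is an IR equilibrium for some costs in $[1/2,3/2]$, and $\ell(p,\mathbf s)\le t$.

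**Lemma 3.3 (Consequences of low loss).**

1. $\sum_i\mathbb E[p_i]\le t$ and $\sum_is_i\le2t$.
2. If $t<C-B$, then more than $a$ provers have $s_i>0$.
3. $t\ge\frac14\min\{a,\ln\frac C{1+B}\}$.

Proof in Appendix A.1. The adversary can also submit proofs in order to trigger large payments. This limits how strongly one prover's reward can depend on the others.

**Lemma 3.4 (Bounded sensitivity).** Let $S$ be the set of provers who mix, and let $u_i=B/n+\mathbb E[p_i(0,\mathbf d_{-i})]\ge0$. Then $\sum_{i\in S}u_i\le t+B$, and every $i\in S$ satisfies
$$\sum_{j}s_j(1-s_j)\Big(\frac{\partial\Delta_i}{\partial s_j}\Big)^2\le\frac3\alpha\,(t+B)\Big(\frac32+2u_i\Big).$$

Proof in Appendix A.2. Since $c_i=\Delta_i(\mathbf s)$ for $i\in S$, an equilibrium determines the costs of the provers who mix. Lemma 3.3 confines low-loss profiles to a small set, and Lemma 3.4 bounds how much the map from profiles to costs expands volume.

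**Theorem 3.5 (Few cost vectors admit a good equilibrium).** Let $0<\delta\le1/2$. Suppose that $0\le t\le a/4$, $B\le a/4$, $t<C-B$, and
$$t(t+B)\le\Big(\frac{\alpha^3}{3000}\Big)^2\delta^2n .$$
For every payment rule, at most a $2^{-a}$ fraction of $[1-\delta,1+\delta]^n$ admits an IR equilibrium with loss at most $t$.

Proof in Appendix A.3.

*Remark 3 (Public randomness).* The bound holds for each rule separately. Drawing the rule at random and announcing it, for example by rotating the leader, does not avoid it.

### 3.2 Single-committee rules

Call $p$ a *single-committee rule* if there is a set $Q$ of provers with two properties. First, permuting the members of $Q$ permutes their payments in the same way. Second, at most one prover outside $Q$ is ever paid. The unstaked designated, symmetric, and lottery rules of [5] have this form, once random payments are replaced by their expectations.

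**Proposition 3.6 (Single committees lose linearly).** Let $B=0$, $a\ge4$, and $0<\delta\le1/4$. Let the costs be evenly spaced from $1-\delta$ to $1+\delta$, in any order. Every equilibrium of every single-committee rule has loss at least $\min\{C,\ \alpha^{5/2}\delta n/112\}$.

Proof in Appendix A.5.

### 3.3 Chain rules

To reach $\delta\sqrt n$, we make different provers' rewards respond to different parts of the market.

**Definition 3.7 (Chain rule).** Fix $\lambda\ge2$ and an integer $1\le R\le\lambda^2$. Divide the provers into a *gate* $g$, nonempty *blocks* $Q_1,\dots,Q_R$, and a *tail* $z$. Put $Q_{R+1}=\{z\}$. Each of $Q_1,\dots,Q_R$ has its own skew-symmetric matrix $K$, indexed by its members, with entries in $[-1,1]$.

A *clash* is a pair of deliverers in the same block or in consecutive blocks. Let $E_b$ be the event that the gate does not deliver and $Q_1\cup\dots\cup Q_{b-1}$ contains no clash. Only deliverers are paid, as follows.

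- The gate receives $48\lambda$ if someone in $Q_1$ delivers.
- The tail receives $2$ if the gate does not deliver.
- For $b\le R$, on the event $E_b$, a prover $i\in Q_b$ receives $48\lambda$ if it is the only deliverer in $Q_b$ and someone in $Q_{b+1}$ delivers.
- For $b\le R$, on the event $E_b$, a prover $i\in Q_b$ receives $\lambda(1+K_{ij})$ if $Q_b$ has exactly one other deliverer $j$.

All other payments are zero.

The constants ensure that a block can be active only if the next block is active. The gate and the tail close this chain into a loop that can neither die out nor saturate. Let $q_b$ be the probability that someone in $Q_b$ delivers.

**Lemma 3.8 (Every block is active).** A chain rule never pays more than $97\lambda$ in total. For any costs in $[1/2,3/2]$, every equilibrium satisfies
$$\frac14\le s_g\le\frac34,\qquad \frac1{192\lambda}\le q_b\le\frac1{2\lambda}\quad(1\le b\le R+1).$$

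Proof in Appendix A.6.

*Remark 4 (An explicit special case).* For $n\ge4$, take singleton blocks and $\lambda=\sqrt n$. Every prover then delivers with probability at least $1/(192\sqrt n)$, so the loss is at most $97\sqrt n+Ce^{-\tau\sqrt n/192}$.

For smaller $\delta$ we use fewer and larger blocks, which permits a smaller $\lambda$. We must then prevent a block's activity from concentrating on a few members. The matrix $K$ does this by making the members play a zero-sum game.

**Lemma 3.9 (A matrix that detects concentration).** For every $\beta\in(0,1/2]$ there is $\eta\in(0,\sqrt\beta/24]$ such that the following holds for all $m\ge4/\beta$. There is a skew-symmetric $K\in[-1,1]^{m\times m}$ with $K\mathbf 1=0$ such that
$$\|Kv\|_1\ge\eta\, m\|v\|_2$$
for every probability vector $v$ that has at least $\beta m$ coordinates of size at most $\eta/m$.

Proof in Appendix A.7. From now on, fix $\beta$ and $\eta$ and put $M=20000/\eta$. Note that $M^2\ge4/\beta$.

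**Lemma 3.10 (Activity spreads within a block).** Consider a chain rule with $\lambda\ge M$ and costs in $[1-\delta,1+\delta]$. Suppose a block has size $m\ge M^2$, satisfies $\delta\sqrt m\le1/M$, and uses the matrix of Lemma 3.9. In every equilibrium, all but at most $\beta m$ of its members have $s_i\ge\eta/(384\lambda m)$.

Proof in Appendix A.8. The next proposition separates the scale $x$ of the expected payment from the scale $\lambda$ of the largest payment.

**Proposition 3.11 (Robust mixing).** Let $0\le\delta\le1/2$, $M\le x\le\min\{\lambda,n/3\}$, and $x\lambda\ge4M^2\delta^2n$. There is a nonnegative rule that pays only deliverers and never pays more than $500M^2\lambda$ in total. For all costs in $[1-\delta,1+\delta]$, each of its equilibria satisfies:

1. $s_i\le3/4$ for all $i$;
2. the expected total payment is at most $3x$;
3. $s_i\ge x/(Mn)$ for all but at most $\beta n$ provers.

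Proof in Appendix A.9.

### 3.4 Loss scaling and the role of stake

The condition $x\lambda=\Omega(\delta^2n)$ matches the bound on $t(t+B)$ in Theorem 3.5. Without stake, the adversary can make the protocol pay the large prizes, so we take $\lambda=x$. With stake, the prizes can be drawn from the deposits while the protocol reimburses the provers at a flat rate of $O(x)$ in total. This permits $\lambda$ of order $\min\{B,\delta n\}$ and leads to Theorem 3.2(2).

**Corollary 3.12 (Regimes).** Under the assumptions of Theorem 3.2 with $\gamma$ fixed, the optimal worst-case loss satisfies the following.

1. If $B=0$, it is $\Theta(\min\{C,\ n,\ \ln C+\delta\sqrt n\})$. As $C\to\infty$, it is $O(\ln C)$ if and only if $\delta=O((\ln C)/\sqrt n)$.
2. If $B\ge\delta\sqrt n>0$, it is $\Theta(\min\{C,\ n,\ \ln\frac C{1+B}+\delta^2n/B\})$.
3. If $B\ge\delta^2n$, it is within a constant factor of the optimal loss with unit costs and the same stake.

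These follow by evaluating $D$. In the last case, $D\le1$ while $\ln\frac C{1+B}\ge\ln2$.

## 4 Discussion

Theorem 3.2 determines the order of the loss, but its constants are far apart. In particular, our $\kappa_2$ is exponential in $1/\gamma$, and the matrices of Lemma 3.9 come from a probabilistic argument. Chain rules show that the lower bound is tight, and we do not propose them for deployment. Explicit matrices and the correct dependence on $\tau$ remain open. As in [5], we do not consider collusion among uncorrupted provers.

### 4.1 Recommendations to practitioners

*Remark 5 (Test a rule against a spread of costs).* A rule that is nearly optimal at equal costs can fail in every equilibrium at a one percent spread (Example 3.1). At a fixed corrupt fraction, a larger market makes this problem worse.

*Remark 6 (Small deposits help).* A deposit of $\delta^2$ proof costs per prover suffices up to constant factors. Our rule draws on the deposits in ordinary rounds, so provers are protected only in expectation. It also uses the correlated slashing of [5].

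*Remark 7 (Verifiable coins avoid the lower bound).* Suppose each prover privately learns a bit that equals $1$ with probability $x/n$ and can later prove its value, as in cryptographic sortition [8]. Pay $2$ to each deliverer whose bit is $1$. Incentives are then strict for all costs in our range. If the adversary chooses whom to corrupt before seeing the bits, the loss is at most $2x+Ce^{-\tau x}$. This rule lies outside the design space of [5], because it uses more than the delivery vector. Theorem 3.2 measures the cost of doing without such a primitive.

## 5 Conclusion

Procurement through mixed strategies requires many provers to be exactly indifferent. When payments depend only on deliveries and there is no stake, maintaining this indifference under a cost spread of $\delta$ adds order $\delta\sqrt n$ to the loss, up to the trivial bounds $C$ and $n$. Chain rules attain this rate in every equilibrium, and stake reduces the added term to $\delta^2n/(B+\delta\sqrt n)$.

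## A Section 3 Appendices

We use the following known facts.

- **(F1)** A Euclidean ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$.
- **(F2)** If $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, then $\operatorname{vol}\Phi(\Omega)\le\int_\Omega|\det\Phi'|$ for every measurable $\Omega$ in its domain.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $\rho$-net of size at most $(1+2/\rho)^k$. The operator norm of a matrix $G$ is at most twice the maximum of $y^\top Gw$ over $y,w$ in a $1/4$-net.
- **(F4)** The orthogonal projection of a uniform point of $[-1/2,1/2]^N$ onto a $k$-dimensional subspace has density at most $2^{k/2}$ ([6]; see also [12, Theorem 1.1]).

### A.1 Proof of Lemma 3.3

(1) Taking $A=\emptyset$ gives $\sum_i\mathbb E[p_i]\le t$. Individual rationality gives $s_i\le2\,\mathbb E[p_i]$.

(2) Otherwise the adversary silences every prover with $s_i>0$. No proof arrives, and the protocol's cost is at least $C-B$.

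(3) Suppose $t\le a/4$. By (1), at most $4t\le a$ provers have $s_i>1/2$. Let the adversary silence them. Since $1-y\ge4^{-y}$ on $[0,1/2]$, no proof arrives with probability at least $4^{-2t}$. Thus $t\ge C\cdot16^{-t}-B$, and
$$C\le(t+B)16^t\le(1+B)(1+t)16^t\le(1+B)e^{4t}.\qquad\square$$

### A.2 Proof of Lemma 3.4

The numbers $B/n+\mathbb E[p_i]$ are nonnegative and sum to at most $t+B$. For $i\in S$, this number equals $u_i+s_i\Delta_i=u_i+s_ic_i\ge u_i$. This proves the first claim.

Fix $i\in S$ and a set $A\not\ni i$ with $|A|\le a-1$. For $y\in\{0,1\}$, let $f_y(\mathbf d_A)$ be $B/n$ plus the expected payment to $i$ when $d_i=y$, the provers in $A$ play $\mathbf d_A$, and the rest follow $\mathbf s$.

The adversary can create this situation by corrupting $A\cup\{i\}$. The expected total payment is then at most $t$, and every payment is at least $-B/n$. Hence $0\le f_y\le t+B$. For $f=f_1-f_0$ and $\mathbf d_A\sim\mathbf s_A$, it follows that
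$$\mathbb E[f^2]\le(t+B)\,\mathbb E[f_0+f_1]=(t+B)(c_i+2u_i).$$

The functions $\chi_j=(d_j-s_j)/\sqrt{s_j(1-s_j)}$ for $j\in A\cap S$ are orthonormal, and $\mathbb E[f\chi_j]=\sqrt{s_j(1-s_j)}\,\partial\Delta_i/\partial s_j$. Bessel's inequality gives
$$\sum_{j\in A}s_j(1-s_j)\Big(\frac{\partial\Delta_i}{\partial s_j}\Big)^2\le(t+B)\Big(\frac32+2u_i\Big).$$
Partition $[n]\setminus\{i\}$ into $\lceil(n-1)/(a-1)\rceil\le3/\alpha$ such sets and sum. The term $j=i$ is zero. $\square$

### A.3 Proof of Theorem 3.5

**Supports.** Consider an IR equilibrium with loss at most $t$. Let $S$ be the set of provers who mix, let $T=\{i:s_i=1\}$, and let $k=|S|$. Lemma 3.3 gives $|T|\le2t\le a/2$ and $k+|T|>a$. Therefore
$$k>a/2,\qquad |T|\le k,\qquad t+B\le k.$$
For each such $k$, the number of possible pairs $(S,T)$ is at most $(en/k)^{2k}\le(30/\alpha^2)^k$.

**Coordinates.** Fix $(S,T)$. For $\theta\in(0,\pi)^S$, define $\mathbf s(\theta)$ by $s_j=\sin^2(\theta_j/2)$ on $S$, $s_j=1$ on $T$, and $s_j=0$ elsewhere. Put
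$$\Phi(\theta)=\big(\Delta_i(\mathbf s(\theta))\big)_{i\in S}.$$
Let $\Omega$ be the set of $\theta$ such that $\mathbf s(\theta)$ has loss at most $t$ and is an IR equilibrium for some costs in $[1-\delta,1+\delta]^n$. This set is closed in $(0,\pi)^S$. If $\mathbf c$ admits such an equilibrium with pair $(S,T)$, then $\mathbf c_S\in\Phi(\Omega)$.

**The volume of $\Omega$.** Since $\sin(\theta_j/2)\ge\theta_j/\pi$ and $\sum_js_j\le2t$, the set $\Omega$ lies in the positive orthant of a ball of radius $\pi\sqrt{2t}$. By (F1),
$$\operatorname{vol}\Omega\le(\pi^3e\,t/k)^{k/2}.$$

**The Jacobian.** We have $ds_j/d\theta_j=\sqrt{s_j(1-s_j)}$. By Lemma 3.4, at each point of $\Omega$ the squared row norms of $\Phi'$ sum to at most
$$\frac3\alpha(t+B)\Big(\frac{3k}2+2(t+B)\Big)\le\frac{12k(t+B)}\alpha .$$
Hadamard's inequality and the AM–GM inequality give $|\det\Phi'|\le(12(t+B)/\alpha)^{k/2}$.

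**Conclusion.** By (F2), the bound $k>\alpha n/2$, and the hypothesis on $t$,
$$\Pr[\mathbf c_S\in\Phi(\Omega)]\le\frac{\operatorname{vol}\Phi(\Omega)}{(2\delta)^k}\le\Big(\frac{6\pi^3e\;t(t+B)}{\alpha^2\delta^2n}\Big)^{k/2}\le\Big(\frac{23\alpha^2}{3000}\Big)^k .$$
Summing over all pairs $(S,T)$ gives at most $\sum_{k\ge(a+1)/2}4^{-k}\le2^{-a}$. $\square$

### A.4 Proof of Theorem 3.2(1)

Write $L=\ln\frac C{1+B}\ge\ln2$. By Lemma 3.3(3), every IR equilibrium has loss $\ell\ge\frac\gamma4\min\{n,L\}$ and also $\ell\ge1/6$.

Put $\nu=(\alpha^3/3000)^2$ and $t=\min\{C/4,\nu D\}$. We claim that, with probability at least $1-2^{-a}$, every IR equilibrium has $\ell\ge t$.

If $\delta=0$ or $B>a/4$, then $D\le1/(4\alpha)$, so $t\le1/6$ and the claim holds. Otherwise we have $t\le\nu\delta\sqrt n\le a/4$ and $t<C-B$, as well as
$$t(t+B)\le\nu D(\delta\sqrt n+B)=\nu\delta^2n.$$
So the claim follows from Theorem 3.5.

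On this event,
$$F\le\min\{n,L\}+\min\{C,D\}\le(4/\gamma+1/\nu)\,\ell.$$
Since $\alpha\ge\gamma$, the factor is bounded in terms of $\gamma$. $\square$

### A.5 Proof of Proposition 3.6

Let $t$ be the loss. We may assume $t<C$ and $t\le a/10$. Provers who are never paid do not deliver, so Lemma 3.3(2) gives at least $a$ members of $Q$ with $s_i>0$. At most $4t$ of them have $s_i>1/2$. By Lemma 3.4, at most $t$ of the others have $u_i>1$. The remaining set $S'$ has size $k\ge a/2\ge2$.

Choose $i\in S'$ with the smallest $s_i$, and let $j\in S'\setminus\{i\}$. Hold all other coordinates fixed. By symmetry, there is a single affine function $\psi$ with $\Delta_i=\psi(s_j)$ and $\Delta_j=\psi(s_i)$. Both provers mix, so
$$|c_i-c_j|=(s_j-s_i)\Big|\frac{\partial\Delta_i}{\partial s_j}\Big|\le s_j\Big|\frac{\partial\Delta_i}{\partial s_j}\Big| .$$
Apply Cauchy–Schwarz and Lemma 3.4, using $1-s_j\ge1/2$ and $u_i\le1$:
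$$\sum_{j\in S'}|c_i-c_j|\le\sqrt{2t}\cdot\sqrt{21t/\alpha}\le7t/\sqrt\alpha .$$
Distinct costs differ by at least $2\delta/n$, so the left side is at least $(2\delta/n)\lfloor k^2/4\rfloor\ge\alpha^2\delta n/16$. Hence $t\ge\alpha^{5/2}\delta n/112$. $\square$

### A.6 Proof of Lemma 3.8

If the gate delivers, nobody else is paid. Otherwise each block receives at most $48\lambda$. If $Q_b$ is paid, then $Q_b\cup Q_{b+1}$ contains a clash, so none of $Q_{b+2},\dots,Q_R$ is paid. The total is therefore at most $96\lambda+2\le97\lambda$.

Fix an equilibrium. Let $\Lambda_b=\lambda\Pr[E_b]$, which is nonincreasing in $b$. For $i,j\in Q_b$, let $\pi_i$ and $\pi_{ij}$ be the probabilities that nobody delivers in $Q_b\setminus\{i\}$ and in $Q_b\setminus\{i,j\}$, respectively. Then $\Delta_g=48\lambda q_1$ and $\Delta_z=2(1-s_g)$. For $i\in Q_b$ with $b\le R$,
$$\Delta_i=48\Lambda_bq_{b+1}\pi_i+\Lambda_b\sum_{j\in Q_b\setminus\{i\}}(1+K_{ij})s_j\pi_{ij}.\tag{1}$$
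The second term of (1) lies in $[0,2\Lambda_bq_b]$.

**Step 1: for $b\le R+1$, if $\Lambda_b>1/8$ then $\Lambda_bq_b\le1/16$.** We use induction on $b$. If $\Lambda_1>0$, then $s_g<1$, so $48\lambda q_1\le3/2$ and the claim holds for $b=1$.

Now suppose $\Lambda_{b+1}>1/8$. Then $\Lambda_b>1/8$, so $q_b<1/2$ by induction. Any $i\in Q_b$ has $s_i<1$ and $\pi_i\ge1/2$. Thus $24\Lambda_bq_{b+1}\le\Delta_i\le3/2$, which gives the claim for $b+1$.

It follows that $\Lambda_bq_b\le1/8$ for every $b$. So the second term of (1) is always at most $1/4$.

**Step 2: $s_g\le3/4$, and if $s_g>0$ then $q_b\ge1/(192\lambda)$ for all $b$.** Suppose $s_g>0$. Then $48\lambda q_1\ge1/2$.

If $q_b>0$ and $b\le R$, some $i\in Q_b$ has $\Delta_i\ge1/2$. The first term of (1) is then at least $1/4$, so $q_{b+1}\ge1/(192\lambda)$. By induction this holds along the whole chain. In particular $s_z>0$, so $2(1-s_g)\ge1/2$.

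**Step 3: $\Lambda_b\ge\lambda/8$ and $q_b\le1/(2\lambda)$ for all $b\le R+1$.** Assume this for all indices below $b$. A clash inside $Q_{b'}$ has probability at most $q_{b'}^2$, as one sees by conditioning on the first deliverer in that block. A clash between $Q_{b'}$ and $Q_{b'+1}$ has probability $q_{b'}q_{b'+1}$. Therefore
$$\Pr[E_b]\ge(1-s_g)\Big(1-\frac{2R}{4\lambda^2}\Big)\ge\frac18 .$$
So $\Lambda_b\ge\lambda/8>1/8$, and Step 1 gives $q_b\le1/(2\lambda)$.

**Step 4: $s_g\ge1/4$.** Step 3 gives $s_z<1$, so $2(1-s_g)\le3/2$. Step 2 now supplies the lower bounds on $q_b$. $\square$

### A.7 Proof of Lemma 3.9

Put $\varepsilon=5000^{-2/\beta}$ and $\eta=\varepsilon\sqrt\beta/24$. Let $G$ be a skew-symmetric matrix whose entries above the diagonal are independent and uniform on $[-1/2,1/2]$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $U=\Pi G\Pi$. Then $U$ is skew-symmetric, $U\mathbf 1=0$, and $|U_{ij}|\le3/2$. We show that $K=U/2$ works with positive probability.

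We use the identities
$$y^\top Gw=\sum_{i<j}G_{ij}(y_iw_j-y_jw_i),\qquad\sum_{i<j}(y_iw_j-y_jw_i)^2=\|y\|_2^2\|w\|_2^2-\langle y,w\rangle^2.\tag{2}$$

**The operator norm.** For unit vectors $y$ and $w$, Hoeffding's inequality and (2) give $\Pr[y^\top Gw>2\sqrt m]\le e^{-8m}$. By (F3), $\|G\|\le4\sqrt m$ except with probability at most $(81e^{-8})^m<1/2$. In that case,
$$\|Uw\|_1\le4m\|w\|_2\quad\text{for all }w.\tag{3}$$

**One vector.** Fix a unit vector $w\perp\mathbf 1$. Then $Uw$ lies in $W=\{\mathbf 1,w\}^\perp$, and $\langle y,Uw\rangle=y^\top Gw$ for $y\in W$. By (2), the map $y\mapsto(y_iw_j-y_jw_i)_{i<j}$ is an isometry on $W$. So $Uw$ is an isometric copy of an $(m-2)$-dimensional projection of a uniform point of the cube. By (F4), its density on $W$ is at most $2^{(m-2)/2}$.

There are at most $2^m\binom{2m}m\le8^m$ integer vectors of $\ell_1$ norm at most $m$. Rounding coordinates toward zero to multiples of $\varepsilon$ therefore covers $\{y:\|y\|_1\le\varepsilon m\}$ by $8^m$ Euclidean balls of radius $\varepsilon\sqrt m$. By (F1), each ball meets $W$ in volume at most $(4\pi e\varepsilon^2)^{(m-2)/2}$. Hence
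$$\Pr\big[\|Uw\|_1\le\varepsilon m\big]\le8^m(9\varepsilon)^{m-2}.$$

**Vectors with many zeros.** For each $Z\subset[m]$ of size $\lceil\beta m\rceil$, let $V_Z=\{\Pi y:y_Z=0\}$. This space has dimension at most $(1-\beta)m$. Its unit sphere has an $(\varepsilon/8)$-net of size at most $(17/\varepsilon)^{(1-\beta)m}$. The probability that some point $w$ of one of these nets has $\|Uw\|_1\le\varepsilon m$ is at most
$$(2\cdot17\cdot8\cdot9)^m\varepsilon^{\beta m-2}\le(2448\,\varepsilon^{\beta/2})^m<1/2 .$$
Fix a matrix $U$ for which this does not happen and (3) holds. Approximating by net points gives
$$\|Uw\|_1\ge\tfrac12\varepsilon m\|w\|_2\quad\text{for all }Z\text{ and all }w\in V_Z.\tag{4}$$

**Vectors with many small coordinates.** Let $v$ be as in the statement, and choose $Z$ among its coordinates of size at most $\eta/m$. Write $v=v'+v''$, where $v''$ is the restriction of $v$ to $Z$. Since $\|v\|_2\ge1/\sqrt m$, we have $\|v''\|_2\le\eta\|v\|_2$ and $\|v'\|_2\ge\|v\|_2/2$.

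The vector $v'$ has at most $(1-\beta)m$ nonzero coordinates, so Cauchy–Schwarz gives $\|\Pi v'\|_2\ge\sqrt\beta\,\|v'\|_2$. Using $Uv'=U\Pi v'$ together with (3) and (4),
$$\|Uv\|_1\ge\Big(\frac{\varepsilon\sqrt\beta}4-4\eta\Big)m\|v\|_2=2\eta\,m\|v\|_2.\qquad\square$$

### A.8 Proof of Lemma 3.10

The hypotheses imply $\delta\le1/2$, so Lemma 3.8 applies. Let the block be $Q_b$. For its members, put
$$r_i=\frac{s_i}{1-s_i},\qquad X=\sum_ir_i,\qquad v=\frac rX .$$
We have $X\ge q_b$ and $1+X\le\prod_i(1+r_i)=1/(1-q_b)$. Hence
$$\frac1{192\lambda}\le X\le\frac1\lambda.\tag{5}$$
Put $\Gamma=\Lambda_b(1-q_b)$ and $Y=48q_{b+1}+X$. Step 3 of Appendix A.6 gives $\Gamma\ge\lambda/16$, so $\Gamma X\ge1/3072$. Multiplying (1) by $1-s_i$ gives the exact identity
$$(1-s_i)\Delta_i=\Gamma\big(Y-r_i+(Kr)_i\big).\tag{6}$$

Average (6) with weights $v_i$. Every prover with positive weight has $\Delta_i\ge1-\delta$, and $v^\top Kr=0$ by skew-symmetry. Therefore
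$$\Gamma Y\ge(1-\delta)\Big(1-\sum_iv_is_i\Big)\ge1-\delta-X\|v\|_2^2 .$$
Every member has $s_i<1$, so the left side of (6) is at most $1+\delta$. Subtracting, and using $X\|v\|_2^2\le\|v\|_2/\lambda$, we get
$$(Kv)_i\le v_i+3072\big(2\delta+\|v\|_2/\lambda\big)\quad\text{for all }i\in Q_b.$$

The coordinates of $Kv$ sum to zero, so $\|Kv\|_1$ is twice the sum of their positive parts. Since $\|v\|_2\ge1/\sqrt m$,
$$\frac{\|Kv\|_1}{m\|v\|_2}\le\frac2{\sqrt m}+12288\,\delta\sqrt m+\frac{6144}\lambda\le\frac{18434}M<\eta .$$
By Lemma 3.9, fewer than $\beta m$ members have $v_i\le\eta/m$. Every other member has $s_i\ge r_i/2\ge\eta/(384\lambda m)$. $\square$

### A.9 Proof of Proposition 3.11

**Case 1: $n\ge4M^2x\lambda$.** Use one chain rule with parameter $\lambda$ and $R=\lfloor x\lambda\rfloor\le\lambda^2$ blocks. Let the block sizes differ by at most one, and use the matrices of Lemma 3.9. The total payment is at most $97\lambda$.

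Each block size $m$ satisfies $M^2\le m\le4n/(x\lambda)$, so $\delta\sqrt m\le1/M$. By Lemma 3.10, all but at most $\beta n$ block members have
$$s_i\ge\frac{\eta x}{1536\,n}\ge\frac x{Mn}.$$
The gate and the tail have $s_i\ge1/(192\lambda)\ge x/(Mn)$. By (5), $\sum_is_i\le R/\lambda+2\le2x$.

**Case 2: $n<4M^2x\lambda$.** Put $\lambda'=n/x\ge3$. Split the provers into $J=\lceil n/\lambda'^2\rceil$ groups whose sizes differ by at most one. Each group has between $3$ and $\lambda'^2+1$ members. In each group, run a separate chain rule with parameter $\lambda'$ and singleton blocks.

By Lemma 3.8, every prover has $s_i\ge1/(192\lambda')\ge x/(Mn)$. Also,
$$\sum_is_i\le\frac n{2\lambda'}+J\le\frac x2+1+\frac{x^2}n\le2x .$$
The total payment is at most $97\lambda'J\le97(n/x+x)\le500M^2\lambda$.

**Both cases.** Lemma 3.8 gives $s_i\le3/4$ for all $i$. Hence $\mathbb E[p_i]=s_i\Delta_i\le\frac32s_i$, and the expected total payment is at most $3x$. $\square$

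### A.10 Proof of Theorem 3.2(2)

Take $\beta=\gamma/2$, so that $M$ depends only on $\gamma$ and $M^2\ge8/\gamma$. Put
$$y=\ln\frac C{1+B}+D>\frac12,\qquad x=16000M^4y .$$
Paying nothing gives loss $C$. Paying $2$ to every deliverer gives loss $2n$. Each of these rules has a unique equilibrium, and it is IR. If $x>(n-1)/3$, then $n\le4x$, and the better of the two has loss $O(F)$. It therefore suffices to assume $x\le(n-1)/3$ and construct a rule with loss $O(x)$.

**Parameters.** Let
$$\lambda=\max\Big\{x,\ \frac{\min\{B,\delta n\}}{500M^2}\Big\}.$$
We check that $x\lambda\ge16M^2\delta^2n$. This is trivial if $\delta=0$. Otherwise there are three cases.

- If $B\le\delta\sqrt n$, then $y\ge\delta\sqrt n/2$, and $x\lambda\ge x^2\ge16M^2\delta^2n$.
- If $\delta\sqrt n<B\le\delta n$, then $y\ge\delta^2n/(2B)$, and $x\lambda\ge32M^2yB\ge16M^2\delta^2n$.
- If $B>\delta n$, then $x\lambda\ge32M^2y\,\delta n\ge16M^2\delta^2n$.

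So Proposition 3.11 applies to provers $2,\dots,n$ with $2\delta$ in place of $\delta$. Call the resulting rule $p^\circ$, and let $P(\mathbf d)$ be its total payment.

**The rule.** Prover 1 is a leader. Set $p_1^\circ=2$, which is not counted in $P$. For all $i\in[n]$, define
$$\sigma(\mathbf d)=\begin{cases}(12x-P(\mathbf d))/n&\text{if }\lambda>x,\\0&\text{if }\lambda=x,\end{cases}\qquad p_i(\mathbf d)=\begin{cases}p_i^\circ(\mathbf d)+\sigma(\mathbf d)&\text{if }d_1=1,\\-B/n&\text{if }d_1=0.\end{cases}$$
If $\lambda>x$, then $0\le P\le\min\{B,\delta n\}$. So in both cases $\sigma\ge-B/n$, and the values of $\sigma$ lie in an interval of length $\delta$. In particular, the rule is feasible.

**Equilibria.** Fix costs $\mathbf c$ and an equilibrium $\mathbf s$. The leader has $\Delta_1\ge2>c_1$, so $s_1=1$.

For $i\ge2$, the reward $\Delta_i$ equals the reward under $p^\circ$ plus a number $e_i$ with $|e_i|\le\delta$. Therefore $\mathbf s_{-1}$ is an equilibrium of $p^\circ$ for the costs $c_i-e_i\in[1-2\delta,1+2\delta]$. It has all three properties in Proposition 3.11.

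**Individual rationality.** We have $\mathbb E[P]\le3x$, so $\mathbb E[\sigma]\ge0$ and the leader's utility is positive. For $i\ge2$,
$$\mathbb E[P\mid d_i=0]\le\frac{3x}{1-s_i}\le12x .$$
Thus not delivering gives prover $i$ nonnegative expected utility, and its equilibrium utility is at least as large.

**Loss.** If the leader delivers, there is no penalty. The total payment is $2+12x$ when $\lambda>x$, and at most $2+500M^2x$ when $\lambda=x$.

Otherwise the leader is corrupted and silent, and the total payment is $-B$. At least $h-\beta n\ge\gamma n/2$ honest provers have $s_i\ge x/(Mn)$. The protocol's expected cost is then at most
$$Ce^{-\gamma x/(2M)}-B\le Ce^{-y}-B\le1 .$$
Hence the loss is at most $2+500M^2x$. $\square$
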